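# Optimal Pilot Length and Exact CSIT Estimation Error for FDD Multi-user Massive MIMO with Shared Sparse Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FDD massive MIMO, the base station must learn the channels of several users from a short downlink pilot. Rao and Lau exploited a support common to all users and bounded the normalized mean absolute error (NMAE) of a joint greedy algorithm. We determine, in the large-array limit, the smallest NMAE over all pilots and estimators, and the pilot length needed to reach it. Both results have sharp constants, and the supports may overlap in any pattern. With $M$ transmit antennas, $N$ antennas per user and of order $s$ paths per user, the critical pilot length is $\kappa\ln(M/s)/(N\ln(1+\mathsf{snr}))$. Here $\kappa$ is the maximum density of the hypergraph that records which users share each path. Below this length the error cannot vanish. Above it, a polynomial-time scheme that does not know the sharing pattern attains the optimal error, which we give in closed form. Apart from a mild upper limit on the SNR, the conditions on pilot length and energy are also shown to be necessary.

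## I. Introduction

A massive MIMO base station (BS) needs channel state information at the transmitter (CSIT). With frequency-division duplexing (FDD), this costs downlink pilots and uplink feedback, both proportional to the pilot length $T$. Angular sparsity allows $T\ll M$, and shared scatterers should allow a further reduction.

Rao and Lau [1] let the users feed back their compressed observations and recovered all channels jointly at the BS. When their sparsity bounds hold surely, their main result [1, Thm. 3] reads

$$
\mathrm{NMAE}_i\le\sqrt{\frac{Ns}{\rho(1-\delta_s)}}\,\frac{\Gamma(N-\frac12)}{\Gamma(N)}+C_i+E_i. \tag{1}
$$

Here $\rho$ is the pilot energy per transmit direction and $\delta_s$ is a restricted isometry constant. The terms $C_i,E_i$ account for support errors, and their bounds in [1] do not vanish as the SNR grows. Two questions remain.

- **How short can the pilot be?** Small restricted isometry constants require $T\gtrsim s\ln(M/s)$ [2, Ch. 10]. Overlap-dependent thresholds of order $s\ln M$ are known for particular convex programs [3], [4]. Order bounds are known for a fully common support [5], [6], and graph-based bounds for noiseless ensembles [7]. The closest result is that of Jin and Rao [8]. They found the exact support recovery threshold for multiple measurement vectors, but for a *fixed* number of nonzero rows, Gaussian pilots and an exhaustive decoder. With growing sparsity, sharp single-vector results include the all-or-nothing transition for binary signals [9] and thresholds for message passing [10].
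- **How small can the error be?** For a single sparse vector, lower bounds for every design are known up to constants [11]. Sharp minimax constants are known under restricted isometry [12], and sharp noise thresholds are known for direct observation [13]. These results do not give the error of Rayleigh channels with shared supports.

In this paper, we answer both questions (Theorem 3). To our knowledge, no sharp pilot threshold or optimal error was known for partially shared supports of growing size, even with unlimited computation. Our converse covers every pilot matrix. Our scheme attains the optimal error at lengths $T=o(s\ln(M/s))$, where restricted isometry is unavailable. Section II gives the model, Section III the scheme, and Section IV the main theorem and its consequences. Proofs are in the appendices.

*Notations:* $(\cdot)^*$ is the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a pilot matrix, $X_A$ selects columns; for a channel matrix, $H_A$ selects rows. We write $[M]=\{1,\dots,M\}$ and $\psi_m(x)=x^m/m!$.

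## II. System Model

### A. Multi-user Massive MIMO System

The BS has $M$ antennas and serves $K$ users with $N$ antennas each. Put $n=KN$. The BS sends $T$ pilot symbols at transmit SNR $P$, and the users feed back what they receive. After the angular transformation and scaling of [1, Sec. III], the BS observes

$$
Y=XH+W,\qquad H=[H_1,\dots,H_K]\in\mathbb C^{M\times n},\qquad \|X\|_F^2\le M. \tag{2}
$$

Here $X\in\mathbb C^{T\times M}$ has columns $x_j$, and $W$ has i.i.d. $\mathcal{CN}(0,1/\rho)$ entries, with $\rho=PT/M$. We denote row $j$ of $H$ by $h_j$ and its length-$N$ block for user $i$ by $h_{ji}$.

### B. Support Sharing Model

**Definition 1 (Support Profile).** User $i$ has a support $\Omega_i\subseteq[M]$ of size $s_i\le s$. The blocks $h_{ji}$ with $j\in\Omega_i$ are independent $\mathcal{CN}(0,I_N)$, and all other blocks are zero. The elements of $S=\bigcup_i\Omega_i$ are called paths. Path $j$ is seen by the users $\mathcal K_j=\{i:j\in\Omega_i\}$, hence by $m_j=N|\mathcal K_j|$ antennas.

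**Definition 2 (Sharing Density).** For a set $A$ of users, let $S_A=\{j\in S:\mathcal K_j\subseteq A\}$ be the paths that nobody outside $A$ sees. The sharing density is

$$
\kappa=\max_{\emptyset\ne A\subseteq[K]}\frac{|S_A|}{|A|}.
$$

The channel law is that of [1]. We require neither a common support nor a bound on the overlap of the other paths. Put

$$
L=\ln(M/s),\qquad \mathsf{snr}=Ps/M=\rho s/T.
$$

The *large-array regime* is any sequence of systems in which $K,N$ are fixed, $L\to\infty$, $s/L\to\infty$, and $s_i\ge c_0s$ for a constant $c_0>0$. An example is $s=\lceil M^\beta\rceil$ with $0<\beta<1$. In this regime $c_0s/K\le\kappa\le s$.

### C. The CSIT Estimation Problem

A *scheme* is a pilot matrix together with an estimator $\hat H(X,Y)$. Both may be randomized, independently of the channel and noise. Its error for user $i$ is

$$
\mathrm{NMAE}_i=\mathbb E\frac{\|\hat H_i-H_i\|_F}{\|H_i\|_F}.
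$$

**Problem 1 (Optimal CSIT Estimation).** Minimize $\max_i\mathrm{NMAE}_i$ over all schemes, and find the pilot lengths at which the optimum is reached.

Our upper bounds hold for every fixed profile. Our lower bounds hold under *random labelling*: path $j$ is placed in row $\pi(j)$, where $\pi$ is an unknown uniform permutation of $[M]$. The scheme may know the profile before relabelling. In particular, the lower bounds hold for the worst labelling.

## III. Pilot and Recovery Algorithm Design

### A. Proposed Scheme

The scheme has one parameter $\epsilon\in(0,1/4]$. A long, low-energy pilot block locates almost all paths. A short, high-energy block then estimates the channels.

*Algorithm 1 (Graded Pilots and Joint Pursuit)*

- **Step 1** *(Pilot Training).* Put $T_1=\lfloor(1-\epsilon)T\rfloor$, $T_2=T-T_1$ and $\mu=\min\{\mathsf{snr},e^L\}$. Independently draw $G\in\mathbb C^{T_1\times M}$ and $G'\in\mathbb C^{T_2\times M}$ with i.i.d. $\mathcal{CN}(0,1/T_1)$ and $\mathcal{CN}(0,1/T_2)$ entries. Draw i.i.d. powers $p_j\in[\epsilon\mu^\epsilon/\mathsf{snr},\ \epsilon\mu/\mathsf{snr}]$ with $\ln p_j$ uniform. Send
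$$
X=\begin{bmatrix}G\,\mathrm{diag}(\sqrt{p_j})\\ \sqrt{1-2\epsilon}\,G'\end{bmatrix},
$$
and call the two observed blocks $Y^{(1)},Y^{(2)}$. If a column of $G$ or $G'$ has squared norm above $1+\epsilon$, send nothing and output zero. Thus $\|X\|_F^2\le M$ always.
- **Step 2** *(Support Identification).* Start with $J=\emptyset$ and repeat the following $\lceil L^2\rceil$ times.
  - **A.** Let $P_J$ project onto the span of $G_J$. Compute $R=(I-P_J)Y^{(1)}$ and an orthonormal basis $O$ of its column space.
  - **B.** Add to $J$ every $j$ whose column $g_j$ of $G$ satisfies $\|g_j^*O\|^2>\ell$, where $\ell=(1+\epsilon)L/T_1$.
- **Step 3** *(Refinement).* Run Algorithm 2 with matrix $G'$, data $Y^{(2)}/\sqrt{1-2\epsilon}$, the set $J$, and
$$
u=\lceil s\mu^{-\epsilon/5}+s/L\rceil,\qquad \sigma^2=\frac1{(1-3\epsilon)\rho}.
$$
- **Step 4** *(Clipping).* Project each $\hat H_i$ onto the Frobenius ball of radius $2\sqrt{Ns}$.

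If $\mathsf{snr}\le\sqrt{\rho/L}$, set the first pilot block to zero, skip Step 2, and use $J=\emptyset$ and $u=Ks$.

For $0<\alpha<\beta$, define the gate $\phi_{\alpha,\beta}(z)=\min\{1,(\|z\|-\alpha)_+/(\beta-\alpha)\}\,z$.

*Algorithm 2 (Two-level Gated Refinement)*

**Input:** $X,Y,J,u,\sigma$.

- **Step 1** *(Denoiser).* Put $\omega=\ln(K/\epsilon^2)$ and
$$
\tau_1=\sigma(\sqrt{n+1}+\sqrt{L+\omega}),\qquad \tau_2=\sigma(\sqrt{N+1}+\sqrt\omega).
$$
Let $\Phi$ apply $\phi_{\tau_1,(1+\epsilon)\tau_1}$ to each row, and then $\phi_{\tau_2,2\tau_2}$ to each user block of each row.
- **Step 2** *(Iteration).* Start with $H^0=0$. Obtain $H^{t+1}$ from $\Phi(H^t+X^*(Y-XH^t))$ by keeping the rows in $J$ and the $u$ largest other rows.
- **Step 3** *(Output).* Return $H^t$ for the first $t\ge1$ with $2^{-t}\sqrt K\le\epsilon\sigma$.

**Remark 1 (Origins and Complexity).** Exponentially spread powers for successive detection come from [14], [15]. The test against the residual subspace is the rank-aware rule of [16], applied stagewise as in [17]. Algorithm 2 combines iterative thresholding [12], [18], a partly known support [19] and firm shrinkage [20]. The main new step is to show that the pursuit cannot stall in any subspace of the $n$ receive antennas once $T$ exceeds the threshold set by $\kappa$.

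The scheme uses neither $\kappa$ nor the sharing pattern. It may abort if $|J|>2Ks$ without affecting our guarantees. For fixed $K,N$, it then takes $O(MT(L^2+\ln\rho)+Ts^2)$ arithmetic operations.

### B. Analysis of Support Recovery and Refinement

Define the critical pilot length

$$
T^\star=\frac{\kappa L}{N\ln(1+\mathsf{snr})}. \tag{3}
$$

**Theorem 1 (Support Recovery Probability).** In the large-array regime, suppose that $\mathsf{snr}\to\infty$, $T/s\to\infty$, $\ln\rho=o(s/L)$ and $T\ge(1+\epsilon_0)T^\star$ for a constant $\epsilon_0>0$. Fix $\epsilon$ with $(1+\epsilon)^6<(1-\epsilon)^2(1+\epsilon_0)$. Run Step 2 of Algorithm 1 on the Gaussian draws, without the norm check. Then, for some constant $c>0$ and all large $M$,

$$
\Pr\big(|J\setminus S|\le s/L\ \text{ and }\ |S\setminus J|\le u\big)\ge1-e^{-cs/L}.
$$

Moreover, $u\ln(eM/u)=o(T)$.

*Proof:* See Appendix A. ∎

The refinement therefore needs an isometry only on sets close to $J$.

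**Definition 3 (Relative Isometry).** A matrix $X$ is $(J,k,\delta)$-isometric if $\|X_A^*X_A-I\|\le\delta$ whenever $|A\setminus J|\le k$. For $J=\emptyset$ this means $\delta_k\le\delta$.

The next bound is nonasymptotic. Put $\Psi_m(x)=\psi_{m+1}(x)+\sigma^2\psi_m(x)$ and

$$
D_i=\epsilon^2s\sigma^2+\sum_{j\in\Omega_i}\Big[\sigma^2+\Psi_{m_j}\big((1+\epsilon)^2\tau_1^2\big)+\Psi_N(4\tau_2^2)\Big].
$$

**Theorem 2 (Error of the Refinement).** Fix any $X$ for which the entries of $X^*W$ have variance at most $\sigma^2$. Let $J$ be any random set and let $\delta\le\epsilon/36$. Let $\mathcal G$ be an event on which $|S\setminus J|\le u$ and $X$ is $(J,3u,\delta)$-isometric. If $Ns_i\ge2$, the output of Algorithm 2 satisfies

$$
\mathbb E\left[\frac{\|\hat H_i-H_i\|_F}{\|H_i\|_F}\,1_{\mathcal G}\right]\le\frac{\sqrt{D_i}+(36\delta/\epsilon)\sqrt{\sum_{l=1}^KD_l}+5\epsilon\sigma\sqrt s}{\sqrt{s_i-1/N}}. \tag{4}
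$$

*Proof:* See Appendix B. ∎

## IV. Optimal CSIT Estimation Quality

### A. Exact Estimation Error and Pilot Threshold

Define

$$
\mathcal E_i=\frac1\rho+\frac1{s_i}\sum_{j\in\Omega_i}\frac{(L/\rho)^{m_j+1}}{(m_j+1)!},\qquad \mathcal E=\max_i\mathcal E_i. \tag{5}
$$

The first term is the cost of noise when the support is known. The second is the energy of the paths that fade too deeply to be located.

**Theorem 3 (Optimal CSIT Estimation Quality).** Consider the large-array regime.

**(a) Achievability.** Fix $\epsilon_0>0$. Suppose that $\ln\rho=o(s/L)$ and

$$
\rho/L\to\infty,\qquad T/s\to\infty,\qquad T\ge(1+\epsilon_0)T^\star. \tag{6}
$$

Then Algorithm 1, with a small enough constant $\epsilon=\epsilon(\epsilon_0,K,N,c_0)$, satisfies

$$
\mathrm{NMAE}_i\le(1+\epsilon_0)\sqrt{\mathcal E_i}+o(\sqrt{\mathcal E})\qquad\text{for all }i.
$$

**(b) Converse.** Under random labelling, every sequence of schemes has the following properties.

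1. If $\max_i\mathrm{NMAE}_i\to0$, then $\rho/L\to\infty$ and $T\ge(1-o(1))T^\star$.
2. If $\rho/L\to\infty$, then $\mathrm{NMAE}_i\ge(1-o(1))\sqrt{\mathcal E_i}$ for all $i$.
3. If $\rho/L\to\infty$ and $\max_i\mathrm{NMAE}_i\le(1+o(1))\sqrt{\mathcal E}$, then $T/s\to\infty$.

*Proof:* See Appendices C and D. ∎

Since $\epsilon_0$ can be decreased, the optimal value of Problem 1 under the hypotheses of (a) is $(1+o(1))\sqrt{\mathcal E}$. Each condition in (6) is necessary, up to the margin $\epsilon_0$. The remaining condition $\ln\rho=o(s/L)$ is technical. For $s=\lceil M^\beta\rceil$, it allows every SNR polynomial in $M$.

The maximum over user sets in $\kappa$ plays the role of the subset constraints of a multiple-access channel, a viewpoint we take from [8].

### B. Estimation Quality w.r.t. Joint Channel Sparsity

Let $\mathcal C$ be the class of profiles with $s_i=s$ for all $i$ and a common support $\Omega_c=\bigcap_i\Omega_i$ of size at least $s_c$, as in [1].

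**Corollary 1 (CSIT Quality w.r.t. $N$, $K$ and $\Omega_c$).** Theorem 3 holds for the worst NMAE over users and over $\mathcal C$, with

$$
T^\star=\frac{(s-s_c+s_c/K)\,L}{N\ln(1+\mathsf{snr})}, \tag{7}
$$

$$
\mathcal E_i=\mathcal E=\frac1\rho+\frac{s-s_c}{s}\,\frac{(L/\rho)^{N+1}}{(N+1)!}+\frac{s_c}{s}\,\frac{(L/\rho)^{KN+1}}{(KN+1)!}. \tag{8}
$$

*Proof:* A proper subset $A$ of users has $|S_A|\le|A|(s-|\Omega_c|)$. Also $|S|\le|\Omega_c|+K(s-|\Omega_c|)$. Hence $\kappa\le s-s_c+s_c/K$. For $L/\rho\le1$, the value $\psi_m(L/\rho)$ decreases in $m$, so (8) bounds (5). Both bounds are attained when $s_c$ paths are common and all others are private. Apply (a) to the worst profile for each $M$, and (b) to this extremal profile. ∎

**Remark 2 (Interpretation of Corollary 1).** A common path costs exactly $1/K$ of the training of a private path. If a constant fraction of the paths is private, the known-support error $\rho^{-1/2}$ is reached exactly when $\rho\gg L^{1+1/N}$. If all paths are common, the condition becomes $\rho\gg L^{1+1/(KN)}$.

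Sharing also helps without a common support. Let $K\ge3$ users form a ring, each sharing half of its paths with either neighbour. Then $\Omega_c=\emptyset$ but $\kappa=s/2$. Joint recovery halves the threshold that Theorem 3, with $K=1$, imposes on every user-by-user estimator.

**Corollary 2 (CSIT Quality for Many Users).** Let $K\to\infty$ at any rate, keep the other conditions of the large-array regime, and suppose $s-s_c\ge c_0s$. Then Corollary 1 holds with the term $s_c/K$ deleted from (7) and the last term deleted from (8). The decoder is run on groups of users of bounded size.

*Proof:* See Appendix E. ∎

**Corollary 3 (CSIT Quality with Restricted Isometry Pilots).** In the large-array regime, let $X$ be any pilots with $\delta_{s+1}\to0$, and let $\rho/L\to\infty$. Run Algorithm 2 with $J=\emptyset$, $u=Ks$ and $\sigma^2=(1+\delta_1)/\rho$. For small enough $\epsilon$, the bound of Theorem 3(a) holds with no upper limit on $\rho$.

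*Proof:* For positive integers $k,r$, one has $\delta_{kr}\le k\delta_{2r}$ [21, Cor. 3.4]. Hence $\delta_{3Ks}\le6K\delta_{s+1}\to0$. Apply Theorem 2 to the sure event and evaluate $D_i$ as in Appendix C. ∎

**Remark 3 (Comparison with (1)).** The support analysis [1, Thm. 1] uses a parameter $\theta\le\min\{1/\delta_{s+1},\frac12\sqrt{P/M}\}$. Its hypothesis $p<1$ forces $\theta>(\ln M)/N$. In the large-array regime, those hypotheses therefore imply $\delta_{s+1}\to0$ and $\rho\gg L^2$.

So whenever that analysis applies, Corollary 3 gives the optimal error $\rho^{-1/2}$ to leading order with the same pilots, while (1) is at least $\sqrt{s/\rho}$. A gain in order here is already expected from restricted isometry theory [12], [18]. The principal advances are the exact error (5) and its attainment down to the exact threshold (3).

## V. Conclusion

For sparse Rayleigh channels with arbitrarily shared supports, we determined the optimal CSIT error and the critical pilot length, and attained both in polynomial time. Sharing affects the pilot length only through the density $\kappa$. It affects the error only through the number of antennas that see each path.

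The sharp results are asymptotic, keep $N$ fixed and, as in [1], assume ideal feedback. We have not determined the optimal error below the threshold, or when $T=O(s)$ or $\rho=O(L)$.

## Appendix

Let $\gamma_m$ denote a sum of $m$ independent unit exponentials. We use the standard facts

$$
\Pr(\sqrt{\gamma_m}>\sqrt m+\sqrt x)\le e^{-x},\qquad e^{-x}\psi_m(x)\le\Pr(\gamma_m\le x)\le\psi_m(x), \tag{9}
$$

$$
\mathbb E[\gamma_m1\{\gamma_m\in\mathcal B\}]=m\Pr(\gamma_{m+1}\in\mathcal B). \tag{10}
$$

In asymptotic arguments $M$ is large, and $c,C$ are positive constants that may change from line to line.

### A. Proof of Theorem 1

**Lemma 1 (Gaussian Isometry).** Let $G\in\mathbb C^{T'\times M'}$ have i.i.d. $\mathcal{CN}(0,1/T')$ entries, and fix $J$ with $|J|=O(s)$. Suppose $s+k\ln(eM'/k)=o(T')$. Then there is $\delta=o(1)$ such that $G$ is $(J,k,\delta)$-isometric with probability at least $1-e^{-s}$.

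*Proof:* For a unit vector $z$, the variable $T'\|Gz\|^2$ has the law of $\gamma_{T'}$. A $1/4$-net of the sphere therefore gives
$$
\Pr(\|G_A^*G_A-I\|>\delta)\le2\cdot9^{2|A|}e^{-c\delta^2T'}\qquad(\delta\le1).
$$
There are at most $(eM'/k)^k$ maximal sets $A$. Take a union bound with $\delta^2=C(s+k\ln(eM'/k))/T'$. ∎

Put $\Lambda=(1-\epsilon)\ln\mu$, the length of the range of $\ln p_j$. The hypotheses give

$$
NT_1\Lambda\ge(1+\epsilon)^6\kappa L. \tag{11}
$$

For $\mu=\mathsf{snr}$ this follows from $T\ge(1+\epsilon_0)T^\star$. For $\mu=e^L$ it follows from $T/s\to\infty$.

Let $B$ have rows $b_j=\sqrt{p_j}h_j$, and put $\nu=T_1/\rho\in[s/(2\mathsf{snr}),\,s/\mathsf{snr}]$. Then

$$
Y^{(1)}=GB+\sqrt\nu\,G_0,
$$

where $G_0$ consists of $n$ further independent columns distributed like those of $G$.

The next lemma is where $\kappa$ enters.

**Lemma 2 (Load of a Subspace).** There is a constant $\theta>0$ such that the following holds with probability at least $1-e^{-cs/L}$. For every Hermitian $\Sigma$ with $\frac\nu2I\preceq\Sigma\preceq18n\mu\nu I$, and every orthogonal projector $\Pi$ on $\mathbb C^n$ of rank $r\ge1$,

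$$
\sum_{j\in S}y_j\,1\big\{y_j\le(1+\epsilon)\ell,\ \|h_j(I-\Pi)\|\le\theta\|h_j\|\big\}\le\frac r{1+\epsilon}, \tag{12}
$$

where $y_j=b_j\Sigma^{-1}b_j^*$.

*Proof:* First fix $\Pi$ and a matrix $\Theta\succ0$. Consider the sum in (12) with $\Sigma^{-1}$, $\theta$ and $(1+\epsilon)\ell$ replaced by $\Theta$, $2\theta$ and $\ell'=(1+\epsilon)^2\ell$. Given $h_j$, the density of $y_j$ is at most $1/(\Lambda y)$. Thus

$$
\mathbb E[y_j1\{y_j\le\ell'\}\mid h_j]\le\ell'/\Lambda.
$$

Let $A$ be the set of users whose $N$ diagonal entries of $\Pi$ all exceed $1-1/(2n)$. Then $r=\operatorname{tr}\Pi\ge N|A|-1/2$. Since $r$ is an integer, $N|A|\le r$, and so $|S_A|\le\kappa r/N$.

For $j\in S\setminus S_A$, some active coordinate $t$ of $h_j$ has $(I-\Pi)_{tt}\ge1/(2n)$. The unit vector $w$ along column $t$ of $I-\Pi$ satisfies $|w_t|^2\ge1/(2n)$ and $|h_jw|\le\|h_j(I-\Pi)\|$. The direction of $h_j$ is uniform on the sphere of its $m_j$ active coordinates. For a uniform unit vector in $\mathbb C^m$, a squared coordinate modulus is at most $x$ with probability at most $mx$. Hence

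$$
\Pr\big(\|h_j(I-\Pi)\|\le2\theta\|h_j\|\big)\le8n^2\theta^2.
$$

Choose a constant $\theta$ with $8n^2\theta^2Ks\le\epsilon\kappa/N$. The sum then has mean at most $(1+\epsilon)\kappa r\ell'/(N\Lambda)$, and its terms are independent and lie in $[0,\ell']$. By the Chernoff bound and (11), it is at most

$$
(1+\epsilon)^2\frac{\kappa r\ell'}{N\Lambda}=(1+\epsilon)^5\frac{\kappa rL}{NT_1\Lambda}\le\frac r{1+\epsilon},
$$

except with probability $e^{-cs/\Lambda}$.

For uniformity, take a net of the matrices $\nu\Sigma^{-1}$ with spectral mesh $\epsilon/(36n\mu)$. Add the mesh times $I$ to each point and divide by $\nu$. This gives $e^{O(\Lambda)}$ matrices $\Theta$ such that every admissible $\Sigma$ has $\Sigma^{-1}\preceq\Theta\preceq(1+\epsilon)\Sigma^{-1}$ for one of them. Also take a $\theta$-net of the projectors of each rank, which has constant size.

Every sum in (12) is bounded termwise by a modified sum at a net point. Since $\Lambda^2\le L\ln\rho=o(s)$ and $\Lambda\le L$, a union bound proves the lemma. ∎

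*1) False selections.* Condition on $B$, $G_S$ and $G_0$, which determine $Y^{(1)}$. Put $r_0=\lceil L^2\rceil$, and fix disjoint sets $F_1,\dots,F_{r_0}\subseteq[M]\setminus S$ of total size $k$. Consider a forced run which, in round $t$, adds exactly $F_t$ outside $S$ and applies the usual test inside $S$.

The residual tested in round $t$ is independent of the columns in $F_t$. Given the earlier forced columns, these columns pass independently, each with probability at most

$$
q=\Pr(\gamma_n>(1+\epsilon)L)\le e^{-(1+\epsilon/2)L}.
$$

If the actual false selections are $F_1,\dots,F_{r_0}$, the two runs agree and all $k$ columns pass. There are at most $\binom Mk r_0^k$ such histories. Therefore

$$
\Pr(|J\setminus S|>s/L)\le\sum_{k>s/L}\Big(\frac{eMr_0q}{k}\Big)^k\le\sum_{k>s/L}\big(eLr_0e^{-\epsilon L/2}\big)^k\le2^{-s/L}.
$$

*2) The good event.* With probability at least $1-e^{-cs/L}$, all of the following hold:

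- $|J\setminus S|\le s/L$, and the conclusion of Lemma 2.
- $[G,G_0]$ is isometric relative to $S$ and the columns of $G_0$, with $k=\lceil s/L\rceil$ and $\delta=o(1)$. This is Lemma 1.
- $\|H_i\|_F^2\le4Ns$ for all $i$, by (9). Consequently $\|B\|_F^2\le8n\mu\nu$.
- At most $u/2$ paths have $\|h_j\|^2\le\mu^{-\epsilon/4}$. Their mean number is at most $Ks\mu^{-\epsilon/4}=o(u)$, so the Chernoff bound gives failure probability at most $2^{-u/2}$.

The rest of the argument is deterministic on this event.

*3) The residual covariance.* At any stage of the pursuit, put

$$
U=S\setminus J,\qquad \bar G=[G_U,G_0],\qquad \bar B=\begin{bmatrix}B_U\\ \sqrt\nu I_n\end{bmatrix},\qquad \Gamma=\bar G^*(I-P_J)\bar G.
$$

The matrix $\Gamma$ is a Schur complement of a Gram matrix with spectrum in $[1-\delta,1+\delta]$. Hence $\|\Gamma-I\|\le\delta$. Since $R=(I-P_J)\bar G\bar B$, the matrix $\Sigma=R^*R=\bar B^*\Gamma\bar B$ satisfies

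$$
(1-\delta)(B_U^*B_U+\nu I)\preceq\Sigma\preceq(1+\delta)(B_U^*B_U+\nu I). \tag{13}
$$

So $\Sigma$ always lies in the range of Lemma 2. It decreases from round to round, and $\ln\det\Sigma$ drops by $O(L)$ in total. Some round therefore has a drop of $O(1/L)$. Fix this round. Let $J$, $U$ and $\Sigma$ refer to its start, and let $J^+$ be the set at its end.

Take $O=R\Sigma^{-1/2}$. The drop equals
$$
-\ln\det(I-O^*P_{J^+}O)\ge\|P_{J^+}O\|_F^2.
$$
With $a_j=g_j^*O$, the isometry then gives

$$
\sum_{j\in J^+\setminus J}\|a_j\|^2\le(1+\delta)\|P_{J^+}O\|_F^2=o(1). \tag{14}
$$

Put $z_j=b_j\Sigma^{-1/2}$. By (13), $\|\bar B\Sigma^{-1/2}\|_F^2\le2n$. Since $\bar G^*O=\Gamma\bar B\Sigma^{-1/2}$,

$$
\sum_{j\in U}\|z_j\|^2\le2n,\qquad \sum_{j\in U}\|a_j-z_j\|^2\le2n\delta^2. \tag{15}
$$

Call $j\in U$ *large* if $\|z_j\|^2>(1+\epsilon)\ell$. A large row that is not selected has $\|a_j\|^2\le\ell$, and hence $\|z_j\|\le C\|a_j-z_j\|$. Selected rows are controlled by (14) and (15). Thus

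$$
\sum_{j\text{ large}}\|z_j\|^2=o(1). \tag{16}
$$

*4) The residual is near the noise level.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. Put $\lambda_{n+1}=\nu$ and $\zeta=\mu^{\epsilon/(2n)}\to\infty$.

Suppose that $\lambda_1>\nu\mu^{\epsilon/2}$. Then $\lambda_r>\zeta\lambda_{r+1}\ge\zeta\nu/2$ for some $r\le n$. Let $\Pi$ project onto the top $r$ eigenvectors. By (13),

$$
\sum_{j\in U}\|z_j\Pi\|^2\ge\frac r{1+\delta}-\frac{r\nu}{\lambda_r}=r-o(1). \tag{17}
$$

Large rows contribute $o(1)$ to this sum, by (16). A row with $\|h_j(I-\Pi)\|>\theta\|h_j\|$ can exist only if $r<n$, and it satisfies

$$
\|z_j\Pi\|^2\le\frac{\|b_j\|^2}{\lambda_r}\le\frac{\lambda_{r+1}}{\theta^2\lambda_r}\|z_j\|^2\le\frac{\|z_j\|^2}{\theta^2\zeta}.
$$

By (15), these rows also contribute $o(1)$. All other rows contribute at most $r/(1+\epsilon)$, by Lemma 2. This contradicts (17), so $\lambda_1\le\nu\mu^{\epsilon/2}$.

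*5) Missed paths.* By (13), $\|B_U\|_F^2\le2n\nu\mu^{\epsilon/2}$. The lower bound on $p_j$ then gives $\|H_U\|_F^2\le(2n/\epsilon)s\mu^{-\epsilon/2}$. Hence $U$ contains only $O(s\mu^{-\epsilon/4})=o(u)$ paths with $\|h_j\|^2>\mu^{-\epsilon/4}$. Together with the good event, this gives $|U|\le u$. Later rounds can only shrink $U$.

Finally, $\ln(eM/u)\le2L$, and (11) gives $sL=O(T\ln\mu)$. Therefore

$$
u\ln(eM/u)=O(T\mu^{-\epsilon/5}\ln\mu+s)=o(T).\qquad∎
$$

### B. Proof of Theorem 2

The gate $\phi_{\alpha,\beta}$ is radial. Its tangential derivative is at most $1$, and its radial derivative is at most $1+\beta/(\beta-\alpha)$. So $\Phi$ acts on each row with Lipschitz constant at most $3(2+1/\epsilon)\le9/\epsilon$.

Put $\Xi=X^*W$, and write $\Phi(H+\Xi)=Q+Q'$, where $Q$ holds the rows in $S$ and $Q'$ the others. Neither matrix depends on $J$.

*1) Contraction.* Work on $\mathcal G$. Let $A$ be the union of $J$, $S$, and the rows kept in $H^t$ and $H^{t+1}$. Then $|A\setminus J|\le3u$. The argument of $\Phi$ is

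$$
H+\Xi+(I-X^*X)(H^t-H),
$$

and on $A$ the last term has norm at most $\delta\|H^t-H\|_F$.

Let $V$ be the output of $\Phi$, set to zero outside $A$. Among matrices with at most $u$ nonzero rows outside $J$, the iterate $H^{t+1}$ is closest to $V$. The matrix $Q$ also belongs to this class. With $q=18\delta/\epsilon\le1/2$, it follows that

$$
\|H^{t+1}-Q\|_F\le2\|V-Q\|_F\le q\|H^t-H\|_F+2\|Q'\|_F. \tag{18}
$$

By induction,
$$
\|H^t-H\|_F\le2^{-t}\|H\|_F+2\|Q-H\|_F+4\|Q'\|_F.
$$
Substituting this into (18) gives, for $t\ge1$,

$$
\|H_i^t-H_i\|_F\le\|Q_i-H_i\|_F+2q\|Q-H\|_F+4\|Q'\|_F+2^{-t}\|H\|_F. \tag{19}
$$

*2) Inactive blocks.* Each row $\xi_j$ of $\Xi$ is white Gaussian with variance at most $\sigma^2$ and is independent of $H$. By (9) and (10),

$$
\mathbb E\|Q'\|_F^2\le Mn\sigma^2e^{-L-\omega}=\epsilon^2Ns\sigma^2.
$$

In the same way, the blocks with $j\in S\setminus\Omega_i$ contribute at most $KsN\sigma^2e^{-\omega}=\epsilon^2Ns\sigma^2$ to $\mathbb E\|Q_i-H_i\|_F^2$.

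*3) Active blocks.* For $j\in\Omega_i$, the output block is $\alpha(h_{ji}+\xi_{ji})$ for some $\alpha\in[0,1]$. By convexity, its squared error is at most

$$
\|\xi_{ji}\|^2+\|h_{ji}\|^21\{\alpha<1\}.
$$

If $\alpha<1$, then either the $m_j$ active coordinates of $h_j+\xi_j$ have norm below $(1+\epsilon)\tau_1$, or $\|h_{ji}+\xi_{ji}\|<2\tau_2$.

Consider $m$ active coordinates $h$ that include block $i$, with noise $\xi$. The density of $h$ is at most $\pi^{-m}$. Integrating over the ball gives

$$
\mathbb E\big[\|h_{ji}\|^21\{\|h+\xi\|^2<x\}\big]\le\frac{x^m}{m!}\Big(\frac{Nx}{m+1}+N\sigma^2\Big)=N\Psi_m(x).
$$

Applying this with $m=m_j$ and $m=N$, and summing, yields $\mathbb E\|Q_i-H_i\|_F^2\le ND_i$.

Now take $L^2$ norms in (19), using $\mathbb E\|H\|_F^2\le NKs$ and $2^{-t}\sqrt K\le\epsilon\sigma$. The Cauchy–Schwarz inequality and $\mathbb E\|H_i\|_F^{-2}=1/(Ns_i-1)$ give (4). ∎

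### C. Proof of Theorem 3(a)

We treat the two branches of Algorithm 1 along separate subsequences. If $\mathsf{snr}>\sqrt{\rho/L}$, then $\mathsf{snr}\to\infty$ and Theorem 1 applies. Otherwise $T\ge sL\sqrt{\rho/L}\gg sL$, while $J=\emptyset$ and $u=Ks$.

In both cases $u\ln(eM/u)=o(T)$, and $J$ is independent of $G'$. By Lemma 1, there are $\delta=o(1)$ and an event $\mathcal G$ of probability at least $1-e^{-cs/L}$ on which:

- $|S\setminus J|\le u$ and $G'$ is $(J,3u,\delta)$-isometric;
- the norm check is passed;
- $\|H_i\|_F^2\le4Ns$ for all $i$, so clipping cannot increase the error.

Condition on any $G'$ that passes the norm check. The variance hypothesis of Theorem 2 holds because $(1+\epsilon)/(1-2\epsilon)\le1/(1-3\epsilon)$.

We have $\tau_1^2=(1+o(1))\sigma^2L\to0$ and $\tau_2^2=O(\sigma^2)$. Hence $\Psi_N(4\tau_2^2)$ and $\sigma^2\psi_{m_j}((1+\epsilon)^2\tau_1^2)$ are both $o(1/\rho)$. It follows that $D_i\le(1+C\epsilon)s_i\mathcal E_i$, where $C$ depends only on $K,N,c_0$. By (4), the event $\mathcal G$ contributes at most $(1+C\epsilon)\sqrt{\mathcal E_i}+o(\sqrt{\mathcal E})$ to $\mathrm{NMAE}_i$.

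Off $\mathcal G$, the normalized error is at most $1+2\sqrt{Ns}/\|H_i\|_F$, which has a bounded second moment. This contributes $O(e^{-cs/(2L)})=o(\rho^{-1/2})$. Choosing $\epsilon$ small completes the proof. ∎

### D. Proof of Theorem 3(b)

We may assume that the scheme is deterministic. Indeed, we can fix its randomness so that the relevant NMAE, or the sum of the NMAEs, does not increase.

Path $j$ has coefficients $h_j$ and occupies row $\pi(j)$. Put $\rho_k=\rho\|x_k\|^2$, whose average over $k\in[M]$ is at most $\rho$. Put $\Delta_i=\|\hat H_i-H_i\|_F^2$. Note that $\|H_i\|_F^2/(Ns_i)\to1$ in probability.

Let $\mathcal L_i$ index the $k_0=\lceil sL\rceil$ largest rows of $\hat H_i$. Call $j\in\Omega_i$ *listed* if $\pi(j)\in\mathcal L_i$. At least $k_0-s$ rows in $\mathcal L_i$ are zero in $H_i$. So any $s$ rows of $\hat H_i$ outside $\mathcal L_i$ have total energy at most $\Delta_i/(L-1)$. Consequently, if a set of unlisted paths has energy $Z'$ in $H_i$, the squared error on those paths is at least

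$$
Z'-\frac{Z'+\Delta_i}{\sqrt{L-1}}. \tag{20}
$$

Fix $\eta\in(0,1)$. Call path $j$ *weak* if

$$
(\rho_{\pi(j)}+\eta\rho)\|h_j\|^2\le(1-\eta)L.
$$

A weak path has $\|h_j\|^2\le L/(\eta\rho)$.

**Lemma 3 (Weak Paths Are Not Found).** Uniformly in $j\in\Omega_i$ and $h_j$,
$$
\Pr(j\text{ is weak and listed}\mid h_j)=o(1).
$$

*Proof:* Condition on all coefficients and on the positions of the other paths. Then $\pi(j)$ is uniform on at least $M/2$ positions. Let $\mathbb P_k$ be the law of $Y$ when $\pi(j)=k$, and $\mathbb P_0$ its law with path $j$ deleted.

Under $\mathbb P_k$, the variable $\ln(d\mathbb P_k/d\mathbb P_0)$ has mean $\rho_k\|h_j\|^2$ and variance twice that. If position $k$ makes the path weak, Chebyshev's inequality and a change of measure give

$$
\mathbb P_k(k\in\mathcal L_i)\le\frac8{\eta^2L}+e^{(1-\eta/2)L}\,\mathbb P_0(k\in\mathcal L_i).
$$

Average over $k$ and use $\sum_k\mathbb P_0(k\in\mathcal L_i)=k_0$. The result is at most $8/(\eta^2L)+O(Le^{-\eta L/2})=o(1)$. ∎

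**Proof of 1).** Suppose all NMAEs vanish. Then $\Delta_i/s\to0$ in probability. By (20), the unlisted paths of user $i$ have energy at most $2\Delta_i$. For fixed $x\in(0,1)$, their number is therefore at most

$$
\#\{j\in\Omega_i:\|h_{ji}\|^2\le x\}+2\Delta_i/x.
$$

The first term has mean at most $xs$, and $x$ is arbitrary. The number of unlisted paths is also at most $s$, so its mean is $o(s)$.

Suppose $\rho\le CL$ along a subsequence, and take $\eta=1/2$. A path is weak whenever $\rho_{\pi(j)}\le2\rho$ and $\|h_j\|^2\le1/(5C)$. This event has probability bounded away from zero. By Lemma 3, the mean number of unlisted paths is then at least $cs$, a contradiction. Thus $\rho/L\to\infty$.

For the pilot length we use a capacity argument, in the manner of [8], [22]. Let $A$ attain $\kappa$. Let $\pi_A$ and $\pi'$ be the restrictions of $\pi$ to $S_A$ and $S\setminus S_A$. Given $\pi'$, the entropy of $\pi_A$ is at least $|S_A|\ln(M/2)$.

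For each $j\in S_A$, fix a user who sees it, and let $q_j$ be the probability that $j$ is unlisted for that user. Then $\sum_jq_j=o(s)$. Given $Y$, the entropy of $\pi(j)$ is at most $\ln(2k_0)+q_j\ln(M/k_0)$. Hence the mutual information satisfies

$$
I(\pi_A;Y\mid\pi')\ge|S_A|\ln\frac M{4k_0}-o(sL)=(1-o(1))|S_A|L.
$$

Given $\pi'$, the observations of the users outside $A$ are independent of $(\pi_A,(Y_i)_{i\in A})$. Also $\mathbb E\|XH_i\|_F^2=Ns_i\|X\|_F^2/M\le Ns$. Data processing and the Gaussian maximum entropy bound give

$$
I(\pi_A;Y\mid\pi')\le I\big((H_i)_{i\in A};(Y_i)_{i\in A}\big)\le|A|NT\ln(1+\mathsf{snr}).
$$

Comparing the two bounds proves 1).

**Proof of 2).** Put $\mathcal R=Ns_i\mathcal E_i\ge Ns_i/\rho$. We bound the errors on weak and non-weak paths separately. Below, the constant in $1-C\eta$ depends only on $n$.

*Weak paths.* Let $Z=\sum_{j\in\Omega_i}\|h_{ji}\|^21\{j\text{ weak}\}$. By symmetry and (10),

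$$
\mathbb EZ=N\sum_{j\in\Omega_i}\Pr\Big(\gamma_{m_j+1}\le\frac{(1-\eta)L}{\rho_{\pi(j)}+\eta\rho}\Big).
$$

The thresholds are at most $L/(\eta\rho)\to0$. By (9) and Jensen's inequality,

$$
(1-C\eta)N\sum_{j\in\Omega_i}\psi_{m_j+1}(L/\rho)\le\mathbb EZ\le\eta^{-n-1}\mathcal R.
$$

Each summand of $Z$ is at most $L/(\eta\rho)$. For two distinct summands, the mean of the product is at most $M/(M-1)$ times the product of the means. Since $s/L\to\infty$,

$$
\operatorname{Var}Z\le\frac L{\eta\rho}\mathbb EZ+\frac{(\mathbb EZ)^2}{M-1}=o(\mathcal R^2).
$$

By Lemma 3, the listed weak paths have mean energy at most
$$
o(1)\,N\sum_{j\in\Omega_i}\psi_{m_j+1}(L/(\eta\rho))=o(\mathcal R).
$$
By (20), with probability tending to one, the squared error on weak paths is at least

$$
(1-C\eta)N\sum_{j\in\Omega_i}\psi_{m_j+1}(L/\rho)-o(\mathcal R)-o(1)\Delta_i. \tag{21}
$$

*Non-weak paths.* The mean number of weak paths is at most $sL/(\eta\rho)$. So with probability tending to one, there are at most $w=\lceil s\sqrt{L/\rho}\rceil=o(s)$ of them.

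Fix any $V\subseteq\Omega_i$ of size $v=s_i-w$, and let $\Delta_V$ be the squared error of user $i$ on these paths. Condition on $\pi$, on $Y$, and on all coefficients except $(h_{ji})_{j\in V}$. The $N$ columns of the remaining coefficients are independent Gaussian vectors with covariance

$$
\Sigma_V=(I+\rho X_{\pi(V)}^*X_{\pi(V)})^{-1}.
$$

Put $\bar\lambda=(\det\Sigma_V)^{1/v}$. For $t>0$, the conditional mean of $e^{-t\Delta_V}$ is at most $\det(I+t\Sigma_V)^{-N}$. By Minkowski's determinant inequality, this is at most $(1+t\bar\lambda)^{-Nv}$. Taking $t=\eta/\bar\lambda$ gives

$$
\Pr\big(\Delta_V\le(1-\eta)Nv\bar\lambda\big)\le e^{-Nv\eta^2/2}. \tag{22}
$$

Let $e_k$ be the sum of the $k\times k$ principal minors of $X^*X$. This matrix has rank at most $T'=\min(T,M)$ and trace at most $M$. Maclaurin's inequality gives $e_k\le\binom{T'}k(M/T')^k$. Expanding the determinant and averaging over $\pi$, we obtain

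$$
\mathbb E\bar\lambda^{-v}=\sum_{k=0}^v\binom vk\rho^k\frac{e_k}{\binom Mk}\le\sum_{k=0}^v\binom vk\rho^k\prod_{a=0}^{k-1}\frac{(1-a/T')_+}{1-a/M}\le(1+\rho)^v. \tag{23}
$$

By Markov's inequality, $\bar\lambda\ge(1-\eta)/(1+\rho)$ except with probability $(1-\eta)^v$.

There are only $\binom{s_i}w=e^{o(s)}$ sets $V$. So with probability tending to one, all of them satisfy

$$
\Delta_V\ge(1-\eta)^2Nv/(1+\rho). \tag{24}
$$

Choose a set $V$ containing no weak path, and add (21) and (24). Then $\Delta_i\ge(1-C\eta-o(1))\mathcal R$ with probability tending to one. Divide by $\|H_i\|_F^2$, take square roots and expectations, and let $\eta\to0$. This proves 2).

**Proof of 3).** Suppose $T\le Cs$ along a subsequence. Then $M\ge4T$, and the product in (23) is at most $e^{-k(k-1)/(4T)}$. Splitting the sum at $k=v/2$ gives

$$
\mathbb E\bar\lambda^{-v}\le(2\sqrt\rho)^v+e^{-2cv}(1+\rho)^v\le(e^{-c}\rho)^v,
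$$

where $c>0$ does not depend on $\eta$. Markov's inequality and (22) now yield

$$
\mathrm{NMAE}_i\ge(e^{c/2}-o(1))\rho^{-1/2}.
$$

On the other hand, $\mathcal E\to0$, so 1) applies and gives $\ln(1+\mathsf{snr})\ge c'Ls/T$. Hence

$$
\rho=\frac Ts\,\mathsf{snr}\ge\frac T{6s}\Big(\frac{c'Ls}T\Big)^3\ge c''L^3.
$$

Thus $\mathcal E\le1/\rho+(L/\rho)^2=(1+o(1))/\rho$. This contradicts $\max_i\mathrm{NMAE}_i\le(1+o(1))\sqrt{\mathcal E}$. ∎

### E. Proof of Corollary 2

For achievability, split the users into groups with sizes in $[K_0,2K_0)$, where $K_0\ge2$ is a constant. Choose one $\epsilon$ that works for all these sizes, so that all groups can use the same pilots.

Each group has density at most $(s-s_c)(1+1/(c_0K_0))$. For large $K_0$, the excess fits within the margin $\epsilon_0$. For each group, the last term of (8) is negligible compared with the middle term, because $L/\rho\to0$. Corollary 1 gives the upper bound.

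For the converse, give users $2,\dots,K$ one and the same support, meeting $\Omega_1$ in $s_c$ paths. Then $|S|\le2s$. Apply Appendix D with $i=1$ and $A=\{1\}$, and allow only the $s-s_c$ private paths of user 1 to be called weak. These paths have $m_j=N$, and $|S_A|=s-s_c\ge c_0s$. No constant in that argument then depends on $K$, and it gives the stated bounds. ∎
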